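# No Order Does Better: The Exact Speedup Factor of Global Fixed-Priority Scheduling with Sufficiently Many Extra Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent real-time computations are commonly modeled as sporadic tasks and run with fixed priorities. Consider the task sets that are feasible on $M\ge2$ unit-speed processors. We ask how fast $P\ge M$ processors must be so that each of these task sets is schedulable by global preemptive fixed-priority scheduling under *some* priority order. The push-forward analysis of Chen, von der Brüggen, and Ueter yields speed $1+(2M-1)/P$ for the deadline-monotonic order.

We show that speed $1+(M-1)/P$ is necessary, however the priorities are chosen and even for constrained deadlines. If $P\ge\varphi M+1/2$, where $\varphi\approx1.618$ is the golden ratio, this speed is also sufficient, even for arbitrary deadlines. It is attained by sorting the tasks by relative deadline minus execution time.

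Some restriction on $P$ is unavoidable. For arbitrary deadlines, a fixed ratio $P/M<3/2$, and large $M$, strictly more speed is needed, and at least $1+\sqrt2-o(1)$ when $P=M$. Without extra speed and for fixed $M$, the number of processors needed is $\Theta(\log R/\log\log R)$, where $R$ bounds the ratio between relative deadlines.

## 1 Introduction

A sporadic task $\tau_i$ is described by a worst-case execution time $C_i$, a minimum inter-arrival time (period) $T_i$, and a relative deadline $D_i$. Its jobs arrive at least $T_i$ apart. Each job needs at most $C_i$ units of work within $D_i$ time units of its arrival. A task set has 1) *implicit deadlines* if $D_i=T_i$ for all tasks, 2) *constrained deadlines* if $D_i\le T_i$ for all tasks, and 3) *arbitrary deadlines* if no relation is imposed.

On a multiprocessor, *partitioned* scheduling binds each task to one processor, whereas *global* scheduling lets jobs migrate. We study *global preemptive fixed-priority scheduling*. The tasks are ordered once, offline, and the processors always execute the highest-priority tasks that have unfinished jobs.

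Chen, von der Brüggen, and Ueter [9] developed schedulability tests for any given priority order. They used them to prove a speedup bound of $3-1/M$ for the deadline-monotonic (DM) order on $M$ processors. If DM has $P$ processors and the optimal schedule has $M$, their proof gives $1+(2M-1)/P$. Their lower bound concerns DM only. It therefore leaves open how much of the extra speed $(2M-1)/P$ could be saved by the best priority order together with an exact test. Once $P$ exceeds roughly $1.618M$, we answer this exactly: the extra speed can be reduced to $(M-1)/P$, and no further.

### 1.1 Related Work

On one processor, the speedup factor of the best priority order is $2$ for arbitrary deadlines [12]. We are not aware of a corresponding exact result for global scheduling. For global DM with arbitrary deadlines, the bound $3-1/M$ of [9] improves on Baruah and Fisher [7] and comes with the lower bound $3-3/(M+1)$.

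Dhall and Liu [13] observed that many short jobs can make a long, dense job miss its deadline on a lightly loaded platform. For implicit deadlines, the remedy is to give dense tasks the highest priorities [1, 2], and $3M$ unit-speed processors then suffice. Andersson, Baruah, and Jonsson [2] also showed that no priority order has a utilization bound above $(P+1)/2$. This gives the speedup lower bound $2M/(P+1)$, which is void for $P\ge2M-1$. Andersson and Jonsson [4] proved an asymptotic limit of $(\sqrt2-1)P$ on the utilization bound, for priorities that are a scale-invariant function of a task's own parameters. Leung and Whitehead [16] showed that global and partitioned fixed-priority scheduling are incomparable.

Priority orders of the form $T_i-\gamma C_i$ were proposed by Andersson and Jonsson [3], and adapted to $D_i-\gamma C_i$ by Davis and Burns [11]. The order that we analyze belongs to this family and is not new.

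For global earliest-deadline-first (EDF) scheduling, Phillips et al. [18] proved the speedup bound $2-1/M$. Lam and To [14] extended it to $1+(M-1)/P$ on $P$ processors. Chen, Megow, and Schewior [10] gave a dynamic online scheduler that needs no extra speed and a number of processors that depends only on $M$.

### 1.2 Our Contribution

Table 1 places our results next to the earlier ones. Throughout, $P\ge M\ge2$ and $\varphi=(1+\sqrt5)/2$.

- For every speed $1\le s<1+(M-1)/P$, we construct a constrained-deadline task set that fails on $P$ processors under **every** priority order. Partitioned DM schedules it on $M$ unit-speed processors (Theorem 4.3). Thus, for constrained deadlines, no priority assignment removes Dhall's effect.
- For $P\ge\varphi M+1/2$, ordering the tasks by $D_i-C_i$ matches this lower bound exactly, even for arbitrary deadlines (Corollary 4.4). In this range, fixed priorities achieve the speedup bound that Lam and To proved for EDF.
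- For fixed $M$, we determine up to a factor $M/(M-1)+o(1)$ how many unit-speed processors are needed as the ratio between relative deadlines grows (Theorem 5.1).
- For arbitrary deadlines, a fixed ratio $P/M<3/2$, and large $M$, we prove a strictly stronger lower bound (Theorem 5.2). In particular, no priority order can bring the bound $3-1/M$ of [9] asymptotically below $1+\sqrt2$.

| | $P=M$ | $P>M$ |
|---|---|---|
| Global EDF, upper bound | $2-\frac1M$ [18] | $1+\frac{M-1}{P}$ [14] |
| Global DM, upper bound | $3-\frac1M$ [9] | $1+\frac{2M-1}{P}$ (from [9]) |
| Best order, upper bound (this paper) | less than $1+\varphi$ | $1+\frac{M-1}{P}$ if $P\ge\varphi M+\frac12$ |
| Best order, lower bound (this paper) | $1+\sqrt2-o(1)$ as $M\to\infty$ | $1+\frac{M-1}{P}$ |

**Table 1.** Speedup bounds for arbitrary-deadline task sets on $P$ processors, against an optimal schedule on $M$ unit-speed processors.

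## 2 System Model, Definitions, and Assumptions

We consider a finite set $\mathbf T$ of independent sporadic tasks on identical processors. The system is empty before time $0$. Each job of $\tau_i$ needs a positive amount of work that is at most $C_i$. The jobs of a task execute in arrival order, and a task occupies at most one processor at a time. As in [9], $T_i=\infty$ denotes a task with at most one job.

A task is *active* if it has a released, unfinished job. Its *utilization* is $U_i=C_i/T_i$, and its *laxity* is $\lambda_i=D_i-C_i$. When a priority order is given, a smaller index means a higher priority.

### 2.1 Resource Augmentation

A processor of speed $s$ performs $s$ units of work per time unit. We call $\mathbf T$ *feasible* if every legal job sequence has a schedule on $M$ unit-speed processors that meets all deadlines. Feasibility implies $C_i\le\min\{D_i,T_i\}$ and $\sum_iU_i\le M$. A priority order *schedules* $\mathbf T$ on a platform if global fixed-priority scheduling with this order meets all deadlines for every legal job sequence.

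**Definition 2.1.** The *optimal speedup factor* $\sigma(M,P)$ is the infimum of the speeds $s\ge1$ for which every feasible task set is scheduled by some priority order on $P$ processors of speed $s$.

The order may depend on the entire task set, and it need not be efficiently computable. Raising the speed is equivalent to shortening all jobs, so a speed that suffices can always be increased.

### 2.2 Definitions and Necessary Condition

We use the workload function of [9]. For $y\ge0$,
$$work_i(y)=\left\lfloor \frac y{T_i}\right\rfloor C_i+\min\left\{C_i,\;y-\left\lfloor \frac y{T_i}\right\rfloor T_i\right\},$$
which is read as $\min\{C_i,y\}$ if $T_i=\infty$. The next lemma is a form of the known forced-forward demand condition [5, 6].

**Lemma 2.2.** If $\tau_1,\dots,\tau_k$ belong to a feasible task set and have laxity at most $\lambda$, then $\sum_{i=1}^k work_i(y)\le M(y+\lambda)$ for all $y\ge0$.

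*Proof.* Release these tasks periodically from time $0$, with their worst-case execution times. A job of $\tau_i$ released at $r\le y$ has its deadline no later than $r+C_i+\lambda$. At most $\max\{0,r+C_i-y\}$ of its work can thus be done after time $y+\lambda$, so at least $\min\{C_i,y-r\}$ is done before. These amounts add up to $work_i(y)$ over the jobs of $\tau_i$. ∎

To show that a task set is feasible, we may give each task a piecewise constant execution rate in $[0,1]$, with total rate at most $M$. McNaughton's wrap-around rule [17], applied between consecutive releases, completions, and rate changes, turns such rates into a schedule.

### 2.3 Analysis Based on Pushing Forward

We recall the linear-time test of [9] for comparison only. Let $\delta_k=C_k/\min\{D_k,T_k\}$.

**Theorem 2.3** ([9, Theorem 4.7])**.** On $P$ unit-speed processors, if the higher-priority tasks meet their deadlines, then so does $\tau_k$, provided that
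$$\delta_k+\sum_{i<k}\left(\frac{C_i-C_iU_i}{D_k}+U_i\right)\le P-(P-1)\max\{\delta_k,U_1,\dots,U_{k-1}\}.$$

A feasible task set in DM order satisfies $\sum_{i\le k}C_i\le MD_k$. After dividing the execution times by $s$, the left-hand side is at most $2M/s$ and the right-hand side is at least $P-(P-1)/s$. Hence speed $1+(2M-1)/P$ suffices.

The term $2M$ arises because the execution times and the utilizations are bounded separately. We avoid this by bounding the relevant work with a single application of Lemma 2.2.

## 3 Schedulability Test by Comparison with Private Processors

In this section, we fix tasks $\tau_1,\dots,\tau_k$ with $C_i\le T_i$, a speed $s\ge1$, and an integer $P\ge2$. We analyze $\tau_k$, write $\lambda=\lambda_k$, and assume $\lambda\ge0$. Instead of feasibility, we assume that a real number $m>0$ satisfies
$$\sum_{i=1}^k work_i(y)\le m\,(y+\lambda)\quad\text{for all }y\ge0,\tag{1}$$
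$$m\le(s-1)P+1,\tag{2}$$
$$m\le s\,(P-m).\tag{3}$$

A schedule is *$P$-greedy* for these tasks if, at every instant, at least $P$ of them execute or all the active ones execute. Global fixed-priority scheduling on $P$ processors is $P$-greedy for the $k$ highest-priority tasks.

Fix a legal job sequence and a $P$-greedy schedule $S$ at speed $s$. An instant is *full* if at least $P$ of the $k$ tasks execute, and *open* otherwise. Let $F(a,t)$ and $G(a,t)$ be the amounts of full and open time in $[a,t)$.

### 3.1 Analysis Window Extension

**Definition 3.1.** Let $A_i(t)$ be the work performed on $\tau_i$ in $S$ up to time $t$. Let $E_i(t)$ be the work that a *private* unit-speed processor would perform up to time $t$ on the same jobs of $\tau_i$, starting each job at its release. Task $\tau_i$ is *behind* at $t$ if $A_i(t)<E_i(t)$.

The private executions do not overlap, because $C_i\le T_i$. Both functions are continuous and nondecreasing, and $E_i$ has slope at most $1$. A task that is behind is active, so it executes whenever the instant is open.

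**Lemma 3.2.** $E_i(t+y)-E_i(t)\le work_i(y)$ for all $t,y\ge0$.

*Proof.* This is clear if $T_i=\infty$. Otherwise, an interval $[u,u+T_i)$ meets the private executions of at most two jobs. If it meets two, released at $r$ and $r'\ge r+T_i$, they contribute at most $(r+C_i-u)+(u+T_i-r')\le C_i$. Hence every interval of length $T_i$ contains at most $C_i$ private work. Split $[t,t+y)$ into $\lfloor y/T_i\rfloor$ such intervals and a remainder. ∎

The next lemma follows the window extension of [7, 9], with their parameter $\rho$ set to $1/s$. We extend the window until no task is behind.

**Lemma 3.3.** Let $a\ge0$, and let $t_0$ be the latest time in $[0,a]$ at which no task is behind. Then $s\,G(t_0,a)\le a-t_0$.

*Proof.* The time $t_0$ exists by continuity, since no task is behind at time $0$. Let $u$ be the earliest time in $[t_0,a]$ with $s\,G(u,a)\le a-u$, and suppose that $u>t_0$. Some task $\tau_i$ is then behind at $u$. Let $v\in[t_0,u)$ be the latest earlier time at which $\tau_i$ is not behind. The task executes at all open instants of $(v,u)$, so
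$$s\,G(v,u)\le A_i(u)-A_i(v)<E_i(u)-E_i(v)\le u-v.$$
Thus $s\,G(v,a)\le a-v$, contradicting the choice of $u$. ∎

### 3.2 Analysis Based on Charged Work

Since $S$ runs at speed $s$, a task can also get *ahead* of its private processor. We only need to account for the lead that it gains at full instants. This lead is controlled by
$$\Theta(t)=\max_{0\le a\le t}\{\,s\,F(a,t)-(t-a)\,\}\;\ge0.$$
Let $G^*(a,t)$ be the amount of open time in $[a,t)$ during which some task is behind.

**Lemma 3.4.** For all $0\le a\le t$,
$$sP\,F(a,t)+s\,G^*(a,t)\le m\,\bigl(t-a+\Theta(t)+\lambda\bigr).\tag{4}$$

*Proof.* Write $\Theta=\Theta(t)$, and take $t_0$ from Lemma 3.3. Call the execution of $\tau_i$ at an instant *charged* if the instant is full or $\tau_i$ is behind. Let $W_i$ be the charged work of $\tau_i$ in $[t_0,t)$.

*Lower bound.* Some task is behind at every instant of $(t_0,a)$. By Lemma 3.3 and Eq. (2), the charged work in $[t_0,a)$ is at least
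$$sP\,F(t_0,a)+s\,G(t_0,a)=sP(a-t_0)-(P-1)s\,G(t_0,a)\ge m(a-t_0).$$
The charged work in $[a,t)$ is at least the left-hand side of Eq. (4). Hence
$$\sum_{i=1}^kW_i\ge m(a-t_0)+sP\,F(a,t)+s\,G^*(a,t).\tag{5}$$

*Upper bound.* We claim that every task satisfies
$$W_i\le E_i(t+\Theta)-E_i(t_0).\tag{6}$$
Let $b$ be the latest time in $[t_0,t]$ with $A_i(b)\le E_i(b)$, and let $b=t_0$ if there is none. Since $A_i(t_0)\ge E_i(t_0)$, in both cases
$$A_i(b)-A_i(t_0)\le E_i(b)-E_i(t_0).\tag{7}$$
This proves Eq. (6) if $b=t$, so assume $b<t$. Then $A_i>E_i$ on $(b,t]$. Consequently, $A_i(b)\ge E_i(b)$, and in $(b,t)$ only the work of $\tau_i$ at full instants is charged.

Let $e$ be the earliest time in $[b,t+\Theta]$ such that the private processor of $\tau_i$ is busy throughout the possibly empty interval $[e,t+\Theta)$. If $e>b$, this processor is idle immediately before $e$. It has then finished all jobs released before $e$, so $A_i(e)\le E_i(e)$. Whether $e>b$ or $e=b$, we obtain
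$$A_i(e)-A_i(b)\le E_i(e)-E_i(b).\tag{8}$$
If $e\ge t$, Eqs. (7) and (8) imply Eq. (6). If $e<t$, the charged work of $\tau_i$ in $[e,t)$ is at most
$$s\,F(e,t)\le t-e+\Theta=E_i(t+\Theta)-E_i(e),$$
and adding Eqs. (7) and (8) again gives Eq. (6).

By Eq. (6), Lemma 3.2, and Eq. (1), we have $\sum_iW_i\le m(t-t_0+\Theta+\lambda)$. Together with Eq. (5), this proves the lemma. ∎

Applying Lemma 3.4 to the interval that defines $\Theta(t)$ bounds $\Theta(t)$ itself.

**Lemma 3.5.** $\Theta(t)\le(s-1)\lambda$ for all $t\ge0$.

*Proof.* Let $a$ attain the maximum, and let $F=F(a,t)$. Then $t-a+\Theta(t)=sF$, so Eq. (4) gives $sPF\le m(sF+\lambda)$. By Eq. (3),
$$mF\le s(P-m)F\le m\lambda.$$
Since $t-a\ge F$, we conclude that $\Theta(t)\le(s-1)F\le(s-1)\lambda$. ∎

**Theorem 3.6.** Let $s\ge1$, $P\ge2$, $\lambda=D_k-C_k\ge0$, and $C_i\le T_i$ for $i\le k$. If some $m>0$ satisfies Eqs. (1)–(3), then $\tau_k$ meets all its deadlines in every schedule at speed $s$ that is $P$-greedy for $\tau_1,\dots,\tau_k$.

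*Proof.* Suppose that a job of $\tau_k$ with release time $r$ and work $c\le C_k$ misses its deadline. It is then unfinished at $t_d=r+c+\lambda\le r+D_k$. The private processor finishes this job at $t_d-\lambda$, so
$$A_k(t_d)<E_k(t_d-\lambda).$$
In particular, $\tau_k$ is behind throughout $[t_d-\lambda,t_d]$.

Let $t_a$ be the latest time before $t_d$ at which $\tau_k$ is not behind, and let $\Delta=t_d-t_a>\lambda$. As $\tau_k$ is behind on $(t_a,t_d]$, we have $G^*(t_a,t_d)=G(t_a,t_d)$ and
$$s\,G(t_a,t_d)\le A_k(t_d)-A_k(t_a)<E_k(t_d-\lambda)-E_k(t_a)\le\Delta-\lambda.$$
For the interval $[t_a,t_d)$, the left-hand side of Eq. (4) therefore equals
$$\begin{aligned}
sP\Delta-(P-1)s\,G(t_a,t_d)&>sP\Delta-(P-1)(\Delta-\lambda)\\
&=sP\lambda+\bigl((s-1)P+1\bigr)(\Delta-\lambda)\\
&\ge m(s+1)\lambda+m(\Delta-\lambda)\\
&=m(\Delta+s\lambda),
\end{aligned}$$
where the last inequality uses Eqs. (2) and (3). By Lemma 3.5, the right-hand side of Eq. (4) is at most $m(\Delta+s\lambda)$. This is a contradiction. ∎

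## 4 Global Laxity-Monotonic (LM) Scheduling and Its Optimality

Global *laxity-monotonic* scheduling orders the tasks so that $\lambda_1\le\lambda_2\le\cdots$, with arbitrary tie-breaking. The laxities refer to speed $1$, so the order does not depend on $M$, $P$, or $s$.

### 4.1 Speedup Upper Bound

**Theorem 4.1.** Let $P>M\ge2$. Global LM schedules every feasible arbitrary-deadline task set on $P$ processors of speed
$$s\ge\max\left\{1+\frac{M-1}{P},\;\frac{M}{P-M}\right\}.$$

*Proof.* Let $m=M$. The two bounds on $s$ are exactly Eqs. (2) and (3). For every $k$, the tasks $\tau_1,\dots,\tau_k$ have laxity at most $\lambda_k$, so Lemma 2.2 gives Eq. (1). Theorem 3.6 thus applies to every task. ∎

LM does need the second term. Suppose that $1\le s<c<M/(P-M)$. Take $P$ tasks with $C_i=c$ and $T_i=D_i=c+1$, and one task with $C_i=\eta$ and $T_i=D_i=1+2\eta$. For small $\eta>0$, the total utilization is below $M$, so running each task at rate $U_i$ shows feasibility. The last task has the lowest LM priority. After a synchronous release, it cannot start before $c/s>1+2\eta$.

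We show next that the first term is needed by every order.

### 4.2 Speedup Lower Bound for Every Priority Order

The construction has two groups of tasks, and neither group can hold the lowest priority. Short tasks defeat any long task through Dhall's effect [13]. The long tasks are numerous enough to starve any short task. They nevertheless fit on few processors, because their deadlines grow geometrically. Chen [8] used such geometric deadlines in a lower bound for federated scheduling.

Let $a$, $n$, and $K$ be integers with $1\le a\le M-1$, $(M-a)n\ge P$, and $K\ge3$. The task set $\mathbf T(a,n,K)$ consists of:

- $aP$ *short* tasks with $C=1$ and $T=D=P$;
- $M-a$ *chains* of $n$ *long* tasks each, where task $j=1,\dots,n$ of a chain has
$$C=(K^j-K^{j-1})P,\qquad D=K^jP,\qquad T=K^nP.$$

All deadlines are constrained.

**Lemma 4.2.** Partitioned DM schedules $\mathbf T(a,n,K)$ on $M$ unit-speed processors. If
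$$1\le s<1+\frac aP-\frac1K,\tag{9}$$
then no priority order schedules $\mathbf T(a,n,K)$ globally on $P$ processors of speed $s$.

*Proof.* Assign $P$ short tasks to each of $a$ processors, and one chain to each remaining processor. On one processor, a constrained-deadline task $\tau_k$ meets its deadlines if $C_k+\sum_{i<k}\lceil D_k/T_i\rceil C_i\le D_k$ [15]. All the ceilings equal $1$ here. The left-hand side is at most $P$ for a short task, and it equals $(K^j-1)P$ for task $j$ of a chain. This proves the first claim.

Now fix any global priority order, and release its lowest-priority task $\tau$ at time $0$. All jobs take their worst-case execution times. Tasks not mentioned below release no job before the deadline of $\tau$.

- **Case 1: $\tau$ is short.** Release all long tasks at time $0$. There are at least $P$ of them. Since $s<2\le K-1$, each needs at least $(K-1)P/s>P$ time units. Thus $\tau$ does not execute before its deadline $P$.

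- **Case 2: $\tau$ is task $j$ of a chain.** Release all short tasks at times $0,P,2P,\dots$ Whatever their order, they execute after each release in $a$ rounds of $P$ jobs. They occupy all processors for $a/s<P$ time units, so $\tau$ receives at most $sP-a$ units of work per period. By Eq. (9), the work it receives before its deadline is at most
$$K^j(sP-a)<K^jP\left(1-\frac1K\right).$$
The right-hand side is its execution time.

In both cases, $\tau$ misses its deadline. ∎

**Theorem 4.3.** Let $P\ge M\ge2$ and $1\le s<1+(M-1)/P$. There is a set of $MP$ constrained-deadline tasks that partitioned DM schedules on $M$ unit-speed processors, but that no priority order schedules globally on $P$ processors of speed $s$. In particular, $\sigma(M,P)\ge1+(M-1)/P$.

*Proof.* Apply Lemma 4.2 with $a=M-1$, $n=P$, and $K$ large enough for Eq. (9). ∎

**Corollary 4.4.** If $M\ge2$ and $P\ge\varphi M+1/2$, then
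$$\sigma(M,P)=1+\frac{M-1}{P},$$
and global LM attains this value. The value is the same if only constrained-deadline task sets are considered.

*Proof.* The first term in Theorem 4.1 is the larger one exactly when $(P+M-1)(P-M)\ge MP$. This is equivalent to
$$P\ge\frac{M+1+\sqrt{5M^2-2M+1}}{2},$$
and the right-hand side is less than $\varphi M+1/2$. Theorem 4.3 gives the matching lower bound. ∎

For example, with twice as many processors, the optimal speedup factor is exactly $\frac32-\frac1{2M}$. Theorem 2.3 gives $2-\frac1{2M}$ on the same platform.

## 5 Scheduling with No Extra Speed or Few Extra Processors

### 5.1 No Extra Speed

By Theorem 4.3, no fixed number of unit-speed processors suffices for all task sets that are feasible on two processors. The construction uses widely spread deadlines, and the next theorem shows that this is unavoidable.

Let $P^*(M,R)$ be the least $P\ge M$ such that every feasible task set with $\max_iD_i/\min_iD_i\le R$ is scheduled by some priority order on $P$ unit-speed processors.

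**Theorem 5.1.** For fixed $M\ge2$ and $R\to\infty$,
$$(M-1-o(1))\frac{\ln R}{\ln\ln R}\le P^*(M,R)\le(M+o(1))\frac{\ln R}{\ln\ln R}.$$

*Proof.* **Lower bound.** Apply Lemma 4.2 with $s=1$, $a=1$, $K=P+1$, and $n=\lceil P/(M-1)\rceil$. The deadline ratio is $(P+1)^n$. Fix $\varepsilon>0$, and let $M\le P\le(1-\varepsilon)(M-1)\ln R/\ln\ln R$. For large $R$, we have $P+1\le\ln R$, and so
$$n\ln(P+1)\le(1-\varepsilon)\ln R+\ln\ln R\le\ln R.$$
Hence no such $P$ suffices.

**Upper bound.** We treat the dense tasks separately, as in [2, 10]. Let $K=\lceil\ln R/(\ln\ln R)^2\rceil$, which exceeds $M+1$ for large $R$. Call $\tau_i$ *heavy* if $U_i>1-1/K$ or $\lambda_i<D_i/K$, and *light* otherwise.

At most $M$ tasks have $U_i>1-1/K$, because $\sum_iU_i\le M$. For $t>0$, consider the tasks with $\lambda_i<D_i/K$ and $t\le D_i\le tK/(M+1)$. If released at time $0$, each must receive at least $t-\lambda_i>tM/(M+1)$ units of work by time $t$. There are thus at most $M$ of them. Covering all deadlines by such ranges bounds the number $h$ of heavy tasks:
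$$h\le M\left(2+\frac{\ln R}{\ln(K/(M+1))}\right)=(M+o(1))\frac{\ln R}{\ln\ln R}.$$

Use $h+P'$ processors, where $P'=6KM=o(\ln R/\ln\ln R)$. Give the heavy tasks the highest priorities. They execute whenever they are active, so they meet their deadlines. Below them, place the light tasks $\tau_1,\tau_2,\dots$ in LM order. For every $k$, the schedule is $P'$-greedy for $\tau_1,\dots,\tau_k$.

Let $s=1+1/(2K)$. Executing the light tasks at speed $1$ is the same as executing tasks with $C_i'=sC_i$ at speed $s$. These scaled tasks satisfy $C_i'\le T_i$ and $\lambda_i'=\lambda_i-C_i/(2K)\ge\lambda_i/2$. By Lemma 2.2, their workload functions satisfy
$$\sum_{i=1}^kwork_i'(y)\le s\sum_{i=1}^kwork_i(y)\le sM(y+\lambda_k)\le3M(y+\lambda_k').$$
So Eq. (1) holds with $m=3M$. Eqs. (2) and (3) hold for this $m$ with $P'$ in place of $P$. By Theorem 3.6, every light task meets its deadlines. ∎

### 5.2 Few Extra Processors

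The formula of Corollary 4.4 does not extend to all $P\ge M$.

**Theorem 5.2.** For arbitrary-deadline task sets and every fixed $\kappa$ with $1\le\kappa<3/2$,
$$\liminf_{M\to\infty}\sigma(M,\lceil\kappa M\rceil)\;\ge\;\frac1\kappa\min\left\{1+\sqrt{1+\kappa},\;\frac52\right\}\;>\;1+\frac1\kappa.$$
In particular, $\liminf_{M\to\infty}\sigma(M,M)\ge1+\sqrt2$.

*Proof.* The strict inequality holds because $\kappa<3/2$ and $\kappa^2<1+\kappa$. The claimed lower bound equals $1/x_0$, where
$$x_0=\max\left\{\sqrt{1+\kappa}-1,\;\frac{2\kappa}5\right\}<\frac\kappa2.$$
Fix $x$ with $x_0<x<\kappa/2$. Let $T=\max\{1,2x\}\le\kappa$, $P=\lceil\kappa M\rceil$, and $n=\lfloor MT\rfloor\le P$. Then
$$2x+\frac{x^2}{T}=\min\left\{2x+x^2,\;\frac{5x}2\right\}>\kappa,$$
so $PT/x-2(n-1)<Mx$ for all large $M$. For such an $M$, choose an integer $q\ge1/x$ so large that
$$q\left(\frac{PT}{x}-2(n-1)\right)+P+1\le\lfloor qMx\rfloor.\tag{10}$$
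The task set $\mathbf T^x$ consists of:

- $n$ *regular* tasks with execution time $1$, period $T$, and relative deadline $T+x$;
- $\lfloor qMx\rfloor$ *filler* tasks with execution time $1/q$, period $\infty$, and relative deadline $x$.

Lemma A.1 in the Appendix shows that $\mathbf T^x$ is feasible. Lemma A.2 shows that no priority order schedules it on $P$ processors of speed $1/x$. Letting $x\to x_0$ completes the proof. ∎

As a by-product, Theorem 3.6 also applies when there are no extra processors. Let
$$\gamma=\frac{M-1+\sqrt{5M^2-6M+1}}{2M}\in[1,\varphi).$$
This is the constant used by the priority heuristics of [3, 11].

**Corollary 5.3.** For $M\ge2$, ordering the tasks by nondecreasing $D_i-\frac{\gamma}{1+\gamma}C_i$ schedules every feasible arbitrary-deadline task set on $M$ processors of speed $1+\gamma$.

The proof is in the Appendix.

## 6 Conclusion

We have bounded how far the push-forward guarantee of [9] can be improved by any priority order and any schedulability test. For $P\ge\varphi M+1/2$, the extra speed can be reduced from $(2M-1)/P$ to exactly $(M-1)/P$, and sorting by laxity achieves this.

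We have not determined $\sigma(M,P)$ for smaller $P$. Asymptotically, the ratio $P/M$ from which the exact formula holds lies between $3/2$ and $\varphi$. For $P=M$, our bounds on the optimal speedup factor are asymptotically $1+\sqrt2$ and $1+\varphi$, and they do not match.

## Appendix: Additional Proofs

### Properties of the Task Set in Theorem 5.2

**Lemma A.1.** $\mathbf T^x$ is feasible on $M$ unit-speed processors.

*Proof.* Run each filler job from its release at rate $1/(qx)\le1$, so that it meets its deadline. The total filler rate $w(t)$ is at most $M$, and its integral over all time is at most $Mx$.

Offer each regular task the rate $(M-w(t))/(MT)\le1$. Since $n\le MT$, the total rate is at most $M$. In any interval of length $y$, a regular task is offered at least $(y-x)/T$ units of work.

Consider a maximal interval in which a regular task is active, and let it start at $t_a$. The $\ell$-th job of this interval finishes by $t_a+\ell T+x$. It is released no earlier than $t_a+(\ell-1)T$, so it meets its deadline. ∎

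As in the example of Andersson and Jonsson [4], the next proof places two jobs of each interfering regular task in the window of one job. Here the regular tasks are identical, so reordering them does not help.

**Lemma A.2.** No priority order schedules $\mathbf T^x$ on $P$ processors of speed $1/x$.

*Proof.* Release the lowest-priority task $\tau$ at time $0$, and let all jobs take their worst-case execution times. A regular job then takes time $x$. A filler job takes one *slot* of length $x/q$. Using tasks other than $\tau$, make the following releases.

- Release $n-1$ regular tasks at times $0$ and $T$.
- Divide $[0,x)$ and $[T,T+x)$ into $q$ slots each. At the start of each slot, release $P-n+1$ new filler tasks.
- Let $g=\lfloor(T-2x)q/x\rfloor+1$. At the start of each of the $g$ slots that follow time $x$, release $P$ new filler tasks.

The number of filler tasks used is
$$2q(P-n+1)+gP\le q\left(\frac{PT}{x}-2(n-1)\right)+P,$$
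so by Eq. (10) there are enough of them without using $\tau$.

The $g$ additional slots end at $f=x+gx/q$, where $T-x<f\le T$. If each of these higher-priority jobs starts at its release, exactly $P$ of them execute at every instant of $[0,f)$ and $[T,T+x)$, and none waits. This is therefore their schedule under every priority order.

Before time $T+x$, task $\tau$ can execute only in $[f,T)$. If $\tau$ is a filler task, it does not execute before its deadline $x\le f$. If $\tau$ is regular, it executes for $T-f<x$ time units before its deadline $T+x$. In both cases it misses its deadline. ∎

### Proof of Corollary 5.3

Let $\beta=\gamma/(1+\gamma)$ and $C_i'=\beta C_i$. Fix $k$, and let $\lambda'=D_k-C_k'\ge0$. Consider a unit-speed schedule that meets all deadlines for the arrival pattern in the proof of Lemma 2.2.

For $i\le k$, a job of $\tau_i$ released at $r\le y$ has its deadline no later than $r+C_i'+\lambda'$. Since $\beta<1$, the work it has received by time $y+\lambda'$ is at least
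$$C_i-\max\{0,r+C_i'-y\}\ge\frac1\beta\min\{C_i',y-r\}.$$
Summing over the jobs shows that the tasks with execution times $C_i'$ satisfy Eq. (1) with laxity $\lambda'$ and $m=\beta M$.

Let $P=M$ and $s=\gamma$. Then Eq. (3) holds with equality. So does Eq. (2), because $M\gamma^2=(M-1)(\gamma+1)$. By Theorem 3.6, the scaled tasks meet their deadlines at speed $\gamma$. Equivalently, the original tasks meet them at speed $\gamma/\beta=1+\gamma$. ∎
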